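\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}

\title{Gross Accounting for Algorithmic Fairness:\\
The Exact Frontier When Violations Cannot Cancel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The accounting identity of Elzayn and Goldin fixes the signed sum of a calibrated score's fairness violations. We ask how small that sum can be made when each violation is counted in absolute value. For binary outcomes, we give an exact answer for any number of groups and any features that include group membership. The attainable combinations of mean-squared error and group-level caps on unfairness form a polyhedron that depends on the features only through each group's Bayes error. Every point is attained by a lottery over three numbers: the individual's risk, the group's base rate, and the population's base rate. With two groups, accuracy and fairness are complements above an explicit error level and substitutes below it, and miscalibration within groups never helps. With three or more groups it can help, by a factor of at most two, which is sharp. A second-order cone program handles other weightings of the violations. For multiclass forecasts, gross unfairness is bounded below by a proper scoring rule, with equality under separation.
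\end{abstract}

\section{Introduction}

When base rates differ, an imperfect risk score cannot be calibrated within groups and also balanced on both outcome classes \citep{kleinberg}. \citet{elzayn} turn this impossibility into an equation. For a globally calibrated score, a weighted sum of miscalibration and imbalance equals a \emph{total unfairness budget}, which is proportional to mean-squared error (MSE). They conclude that accuracy and fairness are complements.

As they emphasize, the sum is signed. A score can have a small budget because all of its violations are small, or because large violations point in opposite directions. The people affected by one violation are not compensated by another. We therefore keep the same violations and the same weights, take absolute values, and call the result \emph{gross unfairness}. Given a population and a set of features, what is the least gross unfairness a calibrated score can have, and how does it depend on accuracy?

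For two groups the answer is a single formula. Let $\alpha_g$ and $\beta_g$ be group $g$'s shares of the positive and negative classes, and let $r_g$ be its contribution to the Bayes MSE. The least gross unfairness is
\begin{equation}\label{eq:headline}
|\alpha_1-\beta_1|\cdot
\max\left\{r_1+r_2,\ \frac{r_1}{\max(\alpha_1,\beta_1)},\ \frac{r_2}{\max(\alpha_2,\beta_2)}\right\}.
\end{equation}
The accounting identity supplies the first entry of the maximum as a lower bound. The other entries can exceed it by an arbitrarily large factor. Formula \eqref{eq:headline} is a special case of our main result, which describes the whole frontier for any number of groups. It has the following consequences:
\begin{itemize}[nosep]
\item One number per group summarizes everything about the features that matters. The shapes of the risk distributions, and how much they overlap, play no further role.
\item Every calibrated score is matched or beaten, for all groups at once and at the same MSE, by a simple post-processing of itself.
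\item There is an explicit error level $M^\dagger$ such that a score free of offsetting violations exists exactly when its MSE is allowed to be at least $M^\dagger$.
\item Requiring calibration within groups costs nothing with two groups. With more groups it can double gross unfairness, but no more.
\end{itemize}

\subsection*{Related Work}

The original impossibility theorems are those of \citet{chouldechova} and \citet{kleinberg}. Approximate versions, which show that small violations force nearly perfect prediction or nearly equal base rates, appear in \citet{kleinberg}, \citet{pleiss} and \citet{smola}. Like the identity of \citet{elzayn}, these are necessary conditions. They do not say what given features can achieve. \citet{elzayn} mention absolute violations as a possible objective but do not solve the resulting problem.

The closest construction is that of \citet{pleiss}, who impose calibration within two groups and equalize one error cost by sometimes replacing a score with the group's base rate. We use their withholding device, together with the observation of \citet{kleinberg} that calibrated scores can be mixed. Our benchmark is the larger class of all globally calibrated scores. We show that withholding remains optimal in this class for two groups, that it fails to be for three, and that one more tier repairs it for any number. \citet{benger} minimize the departure from separation among binary classifiers, again holding sufficiency exact. \citet{reich} reconcile calibrated scores with equal error rates for a downstream decision. \citet{kim} and \citet{zehlike} give procedures for exploring compromises among the criteria.

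For other criteria, \citet{liang} and \citet{smola} study fairness--accuracy frontiers. The two regimes in \eqref{eq:headline} resemble the former's distinction between group-balanced and group-skewed inputs. Our cone program adapts the pairwise pooling argument of \citet{rayo} to absolute miscalibration.

Section \ref{sec:setting} gives definitions and Section \ref{sec:frontier} the main result. Section \ref{sec:two} specializes to two groups, Section \ref{sec:price} asks when miscalibration is useful, and Section \ref{sec:multi} treats non-binary outcomes. Section \ref{sec:limits} lists limitations. All proofs are in Appendix \ref{app:proofs}.

\section{Problem Setting and Definitions}\label{sec:setting}

\subsection{Problem Setting}

Each individual has an outcome $Y\in\{0,1\}$, a group $G\in\{1,\dots,k\}$, and features $X$ that include $G$. Write $I_g=\one\{G=g\}$. Group $g$ has size $q_g=\Pp(G=g)>0$ and base rate $p_g=\E[Y\mid G=g]\in(0,1)$. Let $p=\E[Y]$ and $V=p(1-p)$. Define
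\[
\alpha_g=\Pp(G=g\mid Y=1),\qquad \beta_g=\Pp(G=g\mid Y=0),\qquad
D=\tfrac12\sum_g|\alpha_g-\beta_g|,
\]
and let $\ell_g=\min(\alpha_g,\beta_g)$ and $h_g=\max(\alpha_g,\beta_g)$. Thus $\sum_g\ell_g=1-D$ and $\sum_g h_g=1+D$.

A \emph{score} $Z\in[0,1]$ is a function of $X$ and independent randomness. It is \emph{calibrated} if $\E[Y\mid Z]=Z$, and \emph{calibrated within groups} if $\E[Y\mid Z,G]=Z$. Group $g$ contributes $e_g(Z)=\E[I_g(Y-Z)^2]$ to the MSE. The Bayes score is $\eta=\E[Y\mid X]$. We put
\[
r_g=e_g(\eta),\qquad M^*=\sum_g r_g .
\]
Every score has $e_g(Z)\ge r_g$, and every calibrated score has $M^*\le\MSE(Z)\le V$.

\subsection{Fairness Metrics}

We compare each group with the rest of the population. Its weighted imbalance on class $y$ and its weighted miscalibration at a score level are
\[
B_g(y)=\Pp(Y=y)\Cov(Z,I_g\mid Y=y),\qquad c_g(Z)=\Cov(Y,I_g\mid Z).
\]
For a calibrated score with MSE $M$, Proposition 1 of \citet{elzayn} states that
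\begin{equation}\label{eq:eg}
B_g(0)+B_g(1)+\E[c_g(Z)]=(\alpha_g-\beta_g)M .
\end{equation}
Let $C_g=\E|c_g(Z)|$. We define \emph{gross unfairness}, for group $g$ and in total, by
\[
U_g=|B_g(0)|+|B_g(1)|+C_g,\qquad U=\tfrac12\sum_g U_g .
\]
With two groups, in the notation of \citet{elzayn},
\[
U=U_1=U_2=\sum_y\omega_Y(y)\,|\delta_B(y)|+\sum_z\omega_Z(z)\,|\delta_C(z)| .
\]
By \eqref{eq:eg}, $U\ge DM$. Equality holds exactly when no group has two violations of opposite signs. We then call the score \emph{cancellation-free}.

\section{The Frontier}\label{sec:frontier}

We begin by splitting \eqref{eq:eg} into one identity for each outcome class. A group's own error appears in both, with opposite signs, which is why the budget does not register it.

\begin{lemma}\label{lem:split}
Let $Z$ be calibrated with MSE $M$, and write $e_g=e_g(Z)$. Then
\begin{align*}
B_g(1)+\E[Z\,c_g(Z)]&=\alpha_gM-e_g,\\
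B_g(0)+\E[(1-Z)\,c_g(Z)]&=e_g-\beta_gM .
\end{align*}
Consequently
\begin{equation}\label{eq:lower}
U_g\ \ge\ |e_g-\alpha_gM|+|e_g-\beta_gM|,
\end{equation}
with equality if $C_g=0$. For a score that is not calibrated, \eqref{eq:lower} holds after subtracting $2\,\E\big|\E[Y\mid Z]-Z\big|$ from the right-hand side.
\end{lemma}

Offsetting violations are therefore unavoidable unless each group's share of the error lies between its shares of the two outcome classes. The main result is that \eqref{eq:lower} is the only obstacle.

Call a score \emph{three-tier} if it reports $\eta$, $p_G$ or $p$, chosen by a lottery whose probabilities depend only on the group. Call it a \emph{withholding score} if it uses only the first two tiers. Withholding scores are calibrated within groups.

\begin{prop}[The exact frontier]\label{prop:main}
Let $M\in[M^*,V]$ and $t_1,\dots,t_k\ge0$. The following are equivalent.
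\begin{enumerate}[nosep,label=(\roman*)]
\item Some calibrated score has MSE $M$ and $U_g\le t_g$ for every $g$.
\item There are numbers $e_g\ge r_g$ with $\sum_g e_g=M$ and
\[
|e_g-\alpha_gM|+|e_g-\beta_gM|\le t_g\quad\text{for every }g.
\]
\item Some calibrated three-tier score has MSE $M$ and $U_g\le t_g$ for every $g$.
\end{enumerate}
\end{prop}

The difficulty is that (ii) may assign a group more error than any score calibrated within that group can have. The proof handles such groups by moving some of their members to the population base rate. This miscalibrates them, but only in the direction of their budget, so it creates no cancellation. Global calibration requires the moves from above and below $p$ to balance. It turns out that exhausting whichever side has less room is always enough.

Three points follow. First, minimizing any nonnegative weighted sum of MSE and the $U_g$, or the largest per-capita value $U_g/q_g$, is a linear program with $O(k)$ variables. Second, two feature sets with the same $r_1,\dots,r_k$ have the same frontier. Third, the result does not require access to the Bayes score of the original features. Given any calibrated score $Z$, apply the proposition with $X=(Z,G)$. Recalibrating $Z$ within groups and then running a suitable lottery preserves its MSE and weakly lowers every $U_g$.

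For total gross unfairness, the linear program has an explicit solution. Write $x_+=\max(x,0)$.

\begin{prop}\label{prop:total}
The least value of $U$ among calibrated scores with MSE $M\in[M^*,V]$ is
\begin{equation}\label{eq:F}
F(M)=DM+\sum_g(r_g-h_gM)_+ +\Big(\sum_g\max(r_g,\ell_gM)-M\Big)_+ .
\end{equation}
A cancellation-free calibrated score with MSE $M$ exists if and only if $M^\dagger\le M\le V$, where
\[
M^\dagger=\max\left\{\max_g\frac{r_g}{h_g},\ \
\max_{\emptyset\ne S\subseteq\{1,\dots,k\}}\frac{\sum_{g\in S}r_g}{1-\sum_{g\notin S}\ell_g}\right\}\in[M^*,V].
\]
\end{prop}

The first term of \eqref{eq:F} is the budget. The second arises when some group is too hard to predict for its share of the error to be kept below $h_g$. The third arises when there is too little error to bring every group's share up to $\ell_g$.

\section{Application to Two Groups}\label{sec:two}

\begin{prop}\label{prop:two}
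Let $k=2$. Then $M^\dagger=\max\{M^*,r_1/h_1,r_2/h_2\}$ and
\[
F(M)=\max\big\{DM,\ 2r_1-(\alpha_1+\beta_1)M,\ 2r_2-(\alpha_2+\beta_2)M\big\}.
\]
The function $F$ is strictly decreasing on $[M^*,M^\dagger]$ and equals $DM$ on $[M^\dagger,V]$. Its minimum is $DM^\dagger$, which is \eqref{eq:headline}. For every $M\in[M^*,M^\dagger]$, the value $F(M)$ is attained by a withholding score that withholds from at most one group.
\end{prop}

Suppose the base rates differ. If the share $r_1/M^*$ lies between $\alpha_1$ and $\beta_1$, then $M^\dagger=M^*$. The Bayes score is then both the most accurate and the least unfair calibrated score, and the complementarity found by \citet{elzayn} holds in gross terms.

Otherwise one group, say group 1, is a bottleneck, and $M^\dagger=r_1/h_1>M^*$. Lowering MSE toward $M^\dagger$ improves the frontier at rate $D$. Lowering it further worsens the frontier at rate $\alpha_1+\beta_1$, even though the budget keeps falling. At the margin, better features for group 1 reduce the minimum by $D/h_1$ per unit of error, while better features for group 2 do not reduce it at all. When $r_2=0$, the minimum is $1/h_1$ times the budget of the Bayes score. This ratio is unbounded as group 1 becomes small.

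For a stylized illustration, take equal-sized groups with base rates $0.6$ and $0.4$, so that $D=0.2$. Fix $r_1=0.1$ and improve the features for group 2.
\begin{center}
\begin{tabular}{cccc}
\toprule
$r_2$ & Budget of Bayes score & $U$ of Bayes score & Least possible $U$\\
\midrule
$0.10$ & $0.04$ & $0.04$ & $0.04$\\
$0.05$ & $0.03$ & $0.05$ & $1/30$\\
$0$ & $0.02$ & $0.10$ & $1/30$\\
\bottomrule
\end{tabular}
\end{center}
The budget of the Bayes score halves while its gross unfairness more than doubles.

The lottery can be avoided when $\eta$ has no atoms in the group subject to withholding. Replace the risks below a quantile by their mean. As the quantile rises, the group's error moves continuously through all the values that withholding can produce. By the equality case of Lemma \ref{lem:split}, the minimum is then attained by a deterministic score that is nondecreasing in $\eta$ within each group.

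\section{When Miscalibration Helps}\label{sec:price}

\subsection{The Cost of Calibration Within Groups}

The identity \eqref{eq:eg} treats miscalibration and imbalance as interchangeable. In gross terms, whether it pays to exchange them depends on the number of groups.

\begin{prop}\label{prop:factor}
For every calibrated score $Z$ there is a withholding score $Z'$ with
\[
\MSE(Z')\le\MSE(Z)\quad\text{and}\quad U(Z')\le\kappa\,U(Z),
\]
where $\kappa=1$ if $k=2$ and $\kappa=2$ if $k\ge3$. For each $k\ge3$ the constant $2$ cannot be lowered, even if $Z'$ may be any score calibrated within groups, of any accuracy.
\end{prop}

In particular, the third tier in Proposition \ref{prop:main} is needed.

\subsection{Other Weights}

The weights of the accounting identity sit at a threshold. With two groups, consider the objective $|B_1(0)|+|B_1(1)|+\lambda C_1$. For $\lambda\ge1$ its minimum is still \eqref{eq:headline}, because the optimum in Proposition \ref{prop:two} has $C_1=0$. For every $\lambda<1$, miscalibration is sometimes strictly useful. Take $X=G$, with distinct base rates close enough that $M^*>\lambda V$. The only score calibrated within groups is $p_G$, which costs at least $DM^*$. The constant score $p$ costs $\lambda DV$, which is less.

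To cover all weightings, we describe the violations separately. Define the generalized false negative and false positive masses
\[
u_g=\E[I_gY(1-Z)],\qquad v_g=\E[I_g(1-Y)Z].
\]
For a calibrated score, the proof of Lemma \ref{lem:split} shows that
\begin{equation}\label{eq:uv}
M=\sum_gu_g=\sum_gv_g,\qquad B_g(1)=\alpha_gM-u_g,\qquad B_g(0)=v_g-\beta_gM .
\end{equation}
Suppose $(G,\eta)$ takes finitely many values $(g_i,\eta_i)$, $i=1,\dots,N$, with probabilities $\mu_i$. We call these \emph{types}. Let $H(a,b)=ab/(a+b)$, with $H(0,0)=0$.

\begin{prop}\label{prop:cone}
A calibrated score with prescribed $(u_g,v_g)$ and with $C_g\le\gamma_g$ for all $g$ exists if and only if there are numbers $x_{ij}\ge0$ and $w_{ij}=w_{ji}\ge0$, for $i\ne j$, such that
\begin{gather*}
\sum_jx_{ij}\le\mu_i,\qquad w_{ij}\le H(x_{ij},x_{ji}),\qquad
\sum_{i:\,g_i=g}\ \sum_{j:\,g_j\ne g}w_{ij}|\eta_i-\eta_j|\le\gamma_g,\\
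u_g=r_g+\sum_{i:\,g_i=g}\eta_i\rho_i,\qquad
v_g=r_g-\sum_{i:\,g_i=g}(1-\eta_i)\rho_i,
\end{gather*}
where $\rho_i=\sum_jw_{ij}(\eta_i-\eta_j)$.
\end{prop}

For $w\ge0$, the constraint $w\le H(a,b)$ is equivalent to $w\le\min(a,b)$ and $w^2\le(a-w)(b-w)$. Minimizing any nonnegative weighted sum or maximum of $M$, the $|B_g(y)|$ and the $C_g$ is therefore a second-order cone program of size $O(N^2)$. The score values need not be discretized.

\section{Forecasts of Non-Binary Outcomes}\label{sec:multi}

For real-valued predictions of a non-binary outcome, \citet{elzayn} observe that greater accuracy can enlarge the budget. Complementarity returns if the model forecasts the whole distribution and violations are counted gross.

Let $Y$ take values in $\{1,\dots,n\}$, each with positive probability. Let $I$ be a group indicator and $\pi_y=\E[I\mid Y=y]$. A forecast is a random probability vector $Z=(Z_1,\dots,Z_n)$. It is calibrated if $\Pp(Y=y\mid Z)=Z_y$ for all $y$. With $c_y=\Cov(\one\{Y=y\},I\mid Z)$, define
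\[
U=\sum_{y\ne y'}\Pp(Y=y)\,\big|\Cov(Z_{y'},I\mid Y=y)\big|
+\sum_{y<y'}\E\big|Z_{y'}c_y-Z_yc_{y'}\big| .
\]
The first sum measures imbalance in the probabilities given to wrong classes. The second measures miscalibration between each pair of classes. Since $\sum_{y'}(Z_{y'}c_y-Z_yc_{y'})=c_y$, it lies between $\frac12\sum_y\E|c_y|$ and $\sum_y\E|c_y|$. For $n=2$ we recover the earlier definition.

\begin{prop}\label{prop:crps}
Let $Z$ be a calibrated forecast and let $Q_t=\sum_{y:\,\pi_y\le t}Z_y$. Then
\[
U\ \ge\ R(Z):=\E\int_0^1\big(Q_t-\one\{\pi_Y\le t\}\big)^2\,dt,
\]
with equality if $Z\perp I\mid Y$. If features $W$ satisfy $W\perp I\mid Y$, then the posterior distribution of $Y$ given $W$ minimizes $U$ among calibrated forecasts based on $W$.
\end{prop}

The quantity $R(Z)$ is the expected continuous ranked probability score, a standard proper scoring rule \citep[see][]{gneiting}, of the implied forecast of $\pi_Y$. It equals $DM$ when $n=2$. The accuracy that matters for fairness is thus accuracy in predicting how prevalent the group is at the individual's outcome.

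\section{Limitations}\label{sec:limits}

First, the scores that attain the frontier use group membership. Our lower bounds also apply to group-blind scores, but we do not claim that such scores attain them. Second, the groups must partition the population. Overlapping attributes can be handled through their intersections, which is a different objective from treating each attribute separately. Third, the results concern population quantities, and we do not study estimation. Fourth, for non-binary outcomes we find the exact minimum only when the features are independent of the group given the outcome. Finally, reaching the minimum can require making predictions worse for a well-predicted group, an objection that \citet{pleiss} raise against withholding. Our results determine when this is necessary. They do not show that it is desirable.

\appendix
\section{Proofs}\label{app:proofs}

We use two elementary facts throughout. First, let $s_g=q_gp_g(1-p_g)$, the error of group $g$ under the score $p_G$. Withholding scores realize every vector of group errors in $\prod_g[r_g,s_g]$. Since $\alpha_gV=q_gp_g(1-p)$ and $\beta_gV=q_g(1-p_g)p$, we have $\beta_gV\le s_g\le\alpha_gV$ when $p_g\ge p$, and the reverse when $p_g\le p$. Hence
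\begin{equation}\label{eq:s}
\ell_gV\le s_g\le h_gV .
\end{equation}
Second, for fixed $M$, the right-hand side of \eqref{eq:lower} is $\phi_g(e_g)$, where
\begin{equation}\label{eq:phi}
\phi_g(e)=(h_g-\ell_g)M+2(e-h_gM)_++2(\ell_gM-e)_+ .
\end{equation}
This function is minimal on $[\ell_gM,h_gM]$ and nondecreasing on $[\ell_gM,\infty)$.

\begin{proof}[Proof of Lemma \ref{lem:split}]
Let $Z$ be any score, with MSE $M$. Put $u=\sum_gu_g$, $v=\sum_gv_g$ and $d_g=\E[I_g(Y-Z)\mid Z]$. Because $\E[Y(I_g-\alpha_g)]=0$,
\[
B_g(1)=\E[Y(I_g-\alpha_g)Z]=\alpha_gu-u_g,\qquad
B_g(0)=\E[(1-Y)(I_g-\beta_g)Z]=v_g-\beta_gv .
\]
For binary $Y$,
\[
Y(1-Z)-(Y-Z)^2=Z(Y-Z),\qquad (Y-Z)^2-(1-Y)Z=(1-Z)(Y-Z).
\]
Multiplying by $I_g$ and taking expectations gives
\begin{equation}\label{eq:ue}
u_g-e_g=\E[Zd_g],\qquad e_g-v_g=\E[(1-Z)d_g].
\end{equation}
Also $\sum_gd_g=\E[Y\mid Z]-Z$ and $d_g=c_g(Z)+\E[I_g\mid Z]\,(\E[Y\mid Z]-Z)$.

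If $Z$ is calibrated, then $d_g=c_g(Z)$, and summing \eqref{eq:ue} over $g$ gives $u=v=M$. This proves \eqref{eq:uv} and the two identities. The identities give equality in \eqref{eq:lower} when $C_g=0$.

In general, let $\varepsilon=\E|\E[Y\mid Z]-Z|$. Since $Z\in[0,1]$, \eqref{eq:ue} and its sum over $g$ give
\[
|u_g-e_g|+|e_g-v_g|\le\E|d_g|\le C_g+\varepsilon,\qquad |u-M|+|M-v|\le\varepsilon .
\]
By the triangle inequality, $|e_g-\alpha_gM|+|e_g-\beta_gM|\le U_g+(1+h_g)\varepsilon$. This proves \eqref{eq:lower} and its extension.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Clearly (iii) implies (i). Lemma \ref{lem:split} and $e_g(Z)\ge r_g$ show that (i) implies (ii). Assume (ii), so that $\phi_g(e_g)\le t_g$ for all $g$.

\paragraph{Step 1: Reduction to two scores.}
Suppose group $g$ receives $\eta$, $p_g$ and $p$ with probabilities $a_g$, $b_g$ and $\theta_g$. For every bounded measurable $f$,
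\[
\E[I_g(Y-Z)f(Z)]=\theta_gq_g(p_g-p)f(p).
\]
The score is therefore calibrated if and only if
\begin{equation}\label{eq:balance}
\sum_g\theta_gq_g(p_g-p)=0,
\end{equation}
and in that case $C_g=\theta_gq_g|p_g-p|=|u_g-v_g|$. Moreover,
\[
u_g=a_gr_g+b_gs_g+\theta_g\alpha_gV,\qquad v_g=a_gr_g+b_gs_g+\theta_g\beta_gV .
\]
Holding the target $M$ fixed, define
\[
L_g=|\alpha_gM-u_g|+|u_g-v_g|+|v_g-\beta_gM| .
\]
By \eqref{eq:uv}, $L_g=U_g$ whenever the score is calibrated and its MSE equals $M$. If $\theta_g=0$, then $u_g=v_g$ and $L_g=\phi_g(u_g)$.

Call a lottery \emph{admissible} if it satisfies \eqref{eq:balance} and $L_g\le t_g$ for all $g$. The admissible lotteries form a convex set, and on it $\MSE=\sum_gu_g=\sum_gv_g$ is affine. It thus suffices to find one admissible lottery with MSE at most $M$ and one with MSE at least $M$.

\paragraph{Step 2: MSE at most $M$.}
Take the withholding score with group errors $\min(e_g,s_g)$. Its MSE is at most $M$. By \eqref{eq:s}, $s_g\ge\ell_gM$, so $L_g=\phi_g(\min(e_g,s_g))\le\phi_g(e_g)\le t_g$.

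\paragraph{Step 3: MSE at least $M$.}
Call group $g$ \emph{short} if $s_g<h_gM$. A group with $p_g=p$ has $s_g=h_gV$, so it is not short.

For a group that is not short, set $\theta_g=0$ and withhold so that $u_g=v_g=\max(r_g,h_gM)$, a value in $[r_g,s_g]$. Either this value minimizes $\phi_g$, or it equals $r_g$ and $h_gM<r_g\le e_g$. In both cases $L_g\le\phi_g(e_g)\le t_g$. These groups satisfy both $u_g\ge\alpha_gM$ and $v_g\ge\beta_gM$.

For a short group, set $a_g=0$. Suppose first that $p_g>p$. As $\theta_g$ goes from $0$ to $1$, $u_g$ rises from $s_g<\alpha_gM$ to $\alpha_gV\ge\alpha_gM$, while $v_g$ falls from $s_g$ to $\beta_gV\ge\beta_gM$. Let $\bar\theta_g\in(0,1]$ be the value at which $u_g=\alpha_gM$. For all $\theta_g\in[0,\bar\theta_g]$,
\begin{equation}\label{eq:above}
\beta_gM\le v_g\le u_g\le\alpha_gM .
\end{equation}
If instead $p_g<p$, let $\bar\theta_g\in(0,1]$ be the value at which $v_g=\beta_gM$. Symmetrically, for all $\theta_g\in[0,\bar\theta_g]$,
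\begin{equation}\label{eq:below}
\alpha_gM\le u_g\le v_g\le\beta_gM .
\end{equation}
In both cases $L_g=(h_g-\ell_g)M\le t_g$.

It remains to satisfy \eqref{eq:balance}. Let $K_+$ and $K_-$ be the sums of $\bar\theta_gq_g|p_g-p|$ over the short groups with $p_g>p$ and with $p_g<p$, respectively. If there are no short groups, the construction is complete and $\sum_gu_g\ge M$. Otherwise, suppose $K_+\le K_-$, so that $K_->0$. Set $\theta_g=\bar\theta_g$ for short groups above $p$, and $\theta_g=\bar\theta_gK_+/K_-$ for short groups below $p$. Then \eqref{eq:balance} holds. Every group now has $u_g\ge\alpha_gM$: short groups above $p$ have equality, short groups below $p$ satisfy \eqref{eq:below}, and the others were treated earlier. Hence $\MSE=\sum_gu_g\ge M$.

If $K_-<K_+$, exchange the roles of the two sides. By \eqref{eq:above}, every group then has $v_g\ge\beta_gM$, and $\MSE=\sum_gv_g\ge M$.
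\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:total}]
By Proposition \ref{prop:main} and \eqref{eq:phi}, the least value of $U$ is the minimum of
\[
DM+\sum_g(e_g-h_gM)_++\sum_g(\ell_gM-e_g)_+
\]
over $e_g\ge r_g$ with $\sum_ge_g=M$. Put $m_g=\max(r_g,\ell_gM)$. The first sum is at least $\sum_g(r_g-h_gM)_+$. The second is nonnegative and equals $\sum_g\max(e_g,\ell_gM)-M$, so it is at least $(\sum_gm_g-M)_+$.

Both bounds can be attained together. If $\sum_gm_g\ge M$, choose $e_g\in[r_g,m_g]$ with sum $M$, which is possible because $M\ge M^*$. Otherwise choose $e_g\in[m_g,\max(r_g,h_gM)]$ with sum $M$, which is possible because $\sum_gh_g\ge1$. This proves \eqref{eq:F}.

We have $F(M)=DM$ if and only if $r_g\le h_gM$ for all $g$ and
\[
\sum_{g\in S}r_g+M\sum_{g\notin S}\ell_g\le M\quad\text{for all }S.
\]
The inequality for $S=\emptyset$ always holds, and for $S\neq\emptyset$ we have $1-\sum_{g\notin S}\ell_g\ge\sum_{g\in S}\alpha_g>0$. So the conditions amount to $M\ge M^\dagger$. Taking $S$ to contain all groups gives $M^\dagger\ge M^*$. The constant score $p$ has no imbalance and has $C_g=|\alpha_g-\beta_g|V$. Thus $F(V)=DV$, and $M^\dagger\le V$.
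\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:two}]
With two groups, $h_1+\ell_2=h_2+\ell_1=1$ and $D=h_g-\ell_g$ for each $g$. This gives the formula for $M^\dagger$. It also gives
\[
\sum_g\max(r_g,\ell_gM)-M=\max\{M^*-M,\ r_1-h_1M,\ r_2-h_2M,\ -DM\}.
\]
The first and last entries are nonpositive. At most one of the other two is positive, since their sum is $M^*-(1+D)M\le0$. Therefore
\[
F(M)=DM+2\max_g(r_g-h_gM)_+ .
\]
Because $2h_g-D=\alpha_g+\beta_g>0$, this is the stated formula, and $F$ has the stated shape.

If $M^\dagger=M^*$, the Bayes score is the only score with that MSE, so it attains $F(M^*)$. Otherwise, say $M^\dagger=r_1/h_1$. For $M\in[M^*,M^\dagger]$ take $e_1=r_1$ and $e_2=M-r_1$. By \eqref{eq:s},
\[
r_2\le e_2\le M^\dagger-r_1=\ell_2M^\dagger\le s_2 .
\]
Withholding from group 2 alone realizes these errors. Since $r_1\ge h_1M$, Lemma \ref{lem:split} gives $U=\phi_1(r_1)=F(M)$.
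\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:factor}]
Let $M=\MSE(Z)$. If $k=2$, use the withholding score of Proposition \ref{prop:two} with MSE $\min(M,M^\dagger)$. Its gross unfairness is at most $F(M)\le U(Z)$.

For general $k$, put
\[
\bar e_g=\min\{s_g,\max(r_g,h_gM)\},\qquad M'=\sum_g\bar e_g,\qquad A=\sum_g(r_g-h_gM)_+ .
\]
By \eqref{eq:s},
\begin{equation}\label{eq:ebar}
\ell_gM+(r_g-h_gM)_+\ \le\ \max(r_g,\ell_gM)\ \le\ \bar e_g\ \le\ h_gM+(r_g-h_gM)_+ .
\end{equation}
If $M'\ge M$, the minimizing $e_g$ in the proof of Proposition \ref{prop:total} can be chosen with $e_g\le\bar e_g\le s_g$. A withholding score then has MSE $M$ and gross unfairness $F(M)\le U(Z)$.

If $M'<M$, let $Z'$ be the withholding score with errors $\bar e_g$. Since $\bar e_g\ge\ell_gM'$, Lemma \ref{lem:split} and the upper bound in \eqref{eq:ebar} give
\begin{align*}
U(Z')&=DM'+\sum_g(\bar e_g-h_gM')_+\\
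&\le DM'+A+(1+D)(M-M')=DM+A+(M-M').
\end{align*}
The lower bound in \eqref{eq:ebar} gives $M'\ge(1-D)M+A$. Hence $U(Z')\le2DM\le2U(Z)$.

For sharpness, let $X=G$. Take three groups with sizes $1-2\epsilon,\epsilon,\epsilon$ and base rates $\frac12,\epsilon,1-\epsilon$. Then $p=\frac12$, $\alpha_1=\beta_1=1-2\epsilon$, and
\[
D=2\epsilon(1-2\epsilon),\qquad M^*=\tfrac14-\tfrac{\epsilon}{2}(1-2\epsilon)^2,\qquad
r_1-h_1M^*=\tfrac\epsilon2(1-2\epsilon)^3 .
\]
Every score has $\E[Y\mid Z,G]=p_G$, so the only score calibrated within groups is $p_G$. By \eqref{eq:F}, its gross unfairness is at least $DM^*+r_1-h_1M^*$. The constant score has $U=D/4$. The ratio is at least $4M^*+(1-2\epsilon)^2$, which tends to $2$ as $\epsilon\to0$. For $k>3$, split the first group into $k-2$ equal parts with base rate $\frac12$. Neither bound changes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cone}]
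For any score, call $\E[\one\{\text{type }i\}(\eta_i-Z)]$ the \emph{residual} of type $i$. Conditioning on $X$ and the randomness gives $u_g=\E[I_g\eta(1-Z)]$ and $v_g=\E[I_g(1-\eta)Z]$. Also $r_g=\E[I_g\eta(1-\eta)]$. The stated formulas for $u_g$ and $v_g$ therefore hold whenever $\rho_i$ is the residual of type $i$.

\paragraph{Sufficiency.}
Scale each pair $(x_{ij},x_{ji})$ down so that $w_{ij}=H(x_{ij},x_{ji})$, setting both to zero if $w_{ij}=0$. For each unordered pair, pool mass $x_{ij}$ of type $i$ with mass $x_{ji}$ of type $j$, and report the pool's mean risk. Report $\eta_i$ to the remaining members of type $i$. This score is calibrated. The pool contributes $w_{ij}(\eta_i-\eta_j)$ to the residual of type $i$ and the opposite amount to that of type $j$. So the residuals are the $\rho_i$. The two contributions cancel within a group when $g_i=g_j$. Applying the triangle inequality to the other pools gives $C_g\le\gamma_g$.

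\paragraph{Necessity.}
Given a calibrated score, put $d_i(z)=\Pp(\text{type }i\mid Z=z)(\eta_i-z)$. For almost every $z$, we have $\sum_id_i(z)=0$ and $\sum_{i:\,g_i=g}d_i(z)=c_g(z)$. Regard positive values of $d_i(z)$ as supplies and negative values as demands. Match them by flows $f_{ij}(z)\ge0$, in two stages. First match within each group until its supply or its demand is exhausted. Then match what remains across groups. Proceeding greedily in a fixed order makes the flows measurable in $z$. The total flow between group $g$ and the other groups is exactly $|c_g(z)|$.

If $f_{ij}(z)>0$, then $\eta_i>z>\eta_j$, and we set
\[
x_{ij}(z)=\frac{f_{ij}(z)}{\eta_i-z},\qquad
x_{ji}(z)=\frac{f_{ij}(z)}{z-\eta_j},\qquad
w_{ij}(z)=w_{ji}(z)=\frac{f_{ij}(z)}{\eta_i-\eta_j}.
\]
For pairs with no flow in either direction, set these quantities to zero. Then
\begin{gather*}
w_{ij}(z)=H(x_{ij}(z),x_{ji}(z)),\qquad \sum_jx_{ij}(z)\le\Pp(\text{type }i\mid Z=z),\\
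\sum_jw_{ij}(z)(\eta_i-\eta_j)=d_i(z),\qquad
\sum_{i:\,g_i=g}\ \sum_{j:\,g_j\ne g}w_{ij}(z)|\eta_i-\eta_j|=|c_g(z)| .
\end{gather*}
Take expectations over $Z$. The linear relations are preserved. Since $H$ is concave, Jensen's inequality gives $w_{ij}\le H(x_{ij},x_{ji})$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:crps}]
Put $w_{yy'}=\E[Z_yZ_{y'}]$ and $u_{yy'}=\E[I\,\one\{Y=y\}Z_{y'}]$. Calibration gives $\E[\one\{Y=y\}Z_{y'}]=w_{yy'}$, so
\[
\Pp(Y=y)\Cov(Z_{y'},I\mid Y=y)=u_{yy'}-\pi_yw_{yy'} .
\]
It also gives
\begin{equation}\label{eq:pair}
Z_{y'}c_y-Z_yc_{y'}=Z_{y'}\,\E[I\,\one\{Y=y\}\mid Z]-Z_y\,\E[I\,\one\{Y=y'\}\mid Z],
\end{equation}
whose expectation is $u_{yy'}-u_{y'y}$. The three terms of $U$ that belong to a pair $y<y'$ therefore total at least
\[
|\pi_yw_{yy'}-u_{yy'}|+|u_{yy'}-u_{y'y}|+|u_{y'y}-\pi_{y'}w_{yy'}|\ \ge\ w_{yy'}|\pi_y-\pi_{y'}| .
\]
If $Z\perp I\mid Y$, the imbalance terms vanish and \eqref{eq:pair} equals $Z_yZ_{y'}(\pi_y-\pi_{y'})$. The three terms then total exactly $w_{yy'}|\pi_y-\pi_{y'}|$.

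Since $Q_t=\Pp(\pi_Y\le t\mid Z)$,
\[
R(Z)=\int_0^1\E[Q_t(1-Q_t)]\,dt
=\int_0^1\sum_{y,y':\,\pi_y\le t<\pi_{y'}}w_{yy'}\,dt
=\sum_{y<y'}w_{yy'}|\pi_y-\pi_{y'}| .
\]
This proves the bound and its equality case.

Finally, if $W\perp I\mid Y$, every forecast based on $W$ and independent randomness satisfies $Z\perp I\mid Y$. So $U=R(Z)$ for all such calibrated forecasts. The posterior given $W$ is calibrated and has $Q_t=\Pp(\pi_Y\le t\mid W)$, which minimizes $\E(Q_t-\one\{\pi_Y\le t\})^2$ for every $t$. It therefore minimizes $R$, and hence $U$.
\end{proof}

\end{document}
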